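# Fast Approximate Orthogonalization of Vandermonde and Cauchy Matrices with Knots Anywhere in the Complex Plane

Claude

*Autonomous unpublished manuscript*

**Abstract.** Orthogonalizing the columns of a weighted $m\times m$ Vandermonde matrix produces the orthonormal polynomials of a discrete measure, or equivalently the Arnoldi basis of a diagonal matrix. Short recurrences accelerate this task for knots on a line or a circle. For general complex knots they are unavailable, and the Arnoldi process takes cubic time.

We compute the entire unitary factor, in product form and within $2^{-b}$ in the spectral norm, deterministically in $m\,b^{O(1)}$ bit operations. The knots are any distinct $b$-bit complex numbers, the weights are any nonzero $b$-bit floating-point numbers, and no condition number enters the bound. Applying the factor or its adjoint to a vector has the same cost. For polylogarithmic $b$, every such family of orthogonal polynomials therefore has a transform that can be both built and applied in nearly linear time. The same holds for Cauchy matrices and orthogonal rational functions. For Cauchy-like matrices of displacement rank $r$ with singular values in $[2^{-b},2^b]$, we compute both QR factors in $m(rb)^{O(1)}$ bit operations.

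Our main tool is a bound for the orthogonal projector onto a Krylov space of a diagonal matrix: the singular values of its separated blocks decay geometrically, uniformly in the knots, the weights, and the dimension. The exponents in our cost bounds are large, and we report no implementation.

## 1 Introduction

### 1.1 The background and our progress

Pan [P17] evaluates and interpolates polynomials in nearly linear time at low precision. He passes from a Vandermonde matrix to a Cauchy matrix and applies the Fast Multipole Method (FMM), with a regularity assumption on the intermediate blocks in the case of interpolation. He closes by proposing an extension to other polynomial bases and the use of $\mathcal H$-matrices.

Another basis is indeed needed, because a Vandermonde matrix is badly conditioned unless its knots are close to being equally spaced on the unit circle [P16]. The best conditioned basis consists of the polynomials that are orthonormal on the knots. Their weighted values form the unitary factor $Q$ in
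$$\operatorname{diag}(w_i)\,(s_i^{\,j})_{i,j=0}^{m-1}=QR. \tag{1.1}$$
In this basis, multipoint evaluation is multiplication by $Q$. Multiplication by $Q^H$ performs interpolation and also gives the coefficients of the least squares fits of all degrees at once. For roots of unity and equal weights, $Q$ is the Fourier matrix.

We show that $Q$ has a fast transform wherever the knots lie in the plane, and that the transform can be constructed fast as well. Let the knots be distinct $b$-bit numbers, the weights nonzero $b$-bit floating-point numbers, and the tolerance $2^{-b}$. In $m\,b^{O(1)}$ bit operations we deterministically approximate

- the whole matrix $Q$, as a product of $O(\log m)$ structured factors, and its product with a vector, and likewise for $Q^H$ (Theorem 7.1);
- the same matrix for a Cauchy matrix, and for rational functions with any prescribed sequence of $b$-bit poles off the knots (Theorem 7.1);
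- the norms of all monic orthogonal polynomials and all subdiagonal entries of the Arnoldi Hessenberg matrix, with small relative errors (Theorem 7.1 and Corollary 8.1);
- the least squares residual norms for all degrees, and the entire GMRES convergence curve for a nonsingular diagonal matrix (Corollary 8.1).

These results need no assumption on conditioning or on intermediate blocks. The weights may vary exponentially in $m$ while $b=O(\log m)$. Theorem 8.2 covers Cauchy-like matrices of any displacement rank $r$, at a cost that is also polynomial in $r$ and in the logarithm of the condition number.

### 1.2 Related works and our techniques

For general complex knots, the first $n$ columns of $Q$ are customarily computed by the Arnoldi process in $O(mn^2)$ operations [BNT21], and similarly for rational functions [FVVV24]. On a line or a circle, recurrences reduce the cost to $O(mn)$ [R91], [RAG91]. Three-term recurrences also support the fast transforms of [DHR97] and [T10]. Short Arnoldi recurrences are, however, confined to special spectra [FM84].

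The nearly linear numerical algorithms of [P17] and [M21] work in the monomial basis, and the least squares solver of [WEB24] takes its knots on the unit circle. We know of no earlier subquadratic algorithm for applying $Q$ with general complex knots, even after unlimited preprocessing.

We orthogonalize by recursively halving the range of degrees. To keep the total cost nearly linear, a range of $k$ degrees must be processed on only $k$ knots. The remaining knots and all lower degrees then act through a dense $k\times k$ Gram matrix, and we must control its structure and its conditioning.

*Structure.* The usual rank bounds for structured matrices rest on small displacement rank [BT17], which these Gram matrices generally lack. Theorem 4.2 needs only a one-sided condition: a subspace is invariant under a diagonal matrix up to $r$ dimensions. Our Gram matrices come from such subspaces with $r=2$ at every depth of the recursion. The proof uses rational functions, as in [BT17]. It was also suggested by the trace inequality of Berger and Shaw [BS73] and by the estimates on nested domains of Bebendorf and Hackbusch [BH03].

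*Conditioning.* The knots must be divided between the two halves so that interpolation is stable. This is the purpose of Fekete and Leja points [ST97], [R90]. We find a suitable division in nearly linear time by solving a smoothed version of the constrained equilibrium problem of [Ra96] and [DS97]. We round its solution in the manner of Beck and Fiala [BF81].

We also use multipole expansions [GR87] and $\mathcal H$-matrix arithmetic [GH03]. Inversion by continuation and by iteration with compression is known from [P01, Chapter 6] and [HKT08]. Theorem 4.2 supplies the rank bounds that this technique needs along the whole continuation path.

### 1.3 Organization of the paper

Part I (Sections 2 and 3) fixes the matrix format and states the problem. Part II (Sections 4 and 5) proves the rank bound and derives an inversion algorithm; it does not depend on Section 3. Part III selects the knots in Section 6, proves the main theorem in Section 7, and extends it in Section 8. Part IV concludes.

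# PART I: BACKGROUND

## 2 Definitions and auxiliary results

### 2.1 Basic definitions

$M^H$ is the Hermitian transpose of $M$, and $M(\mathcal E,\mathcal F)$ is its submatrix with row set $\mathcal E$ and column set $\mathcal F$. We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_\infty$ for the maximum norm and its operator norm. The $k$th largest singular value is $\sigma_k(M)$; it is zero for $k>\operatorname{rank}M$. The relation $A\preceq B$ means that $B-A$ is positive semidefinite. We put $D_{\mathbf s}=\operatorname{diag}(s_i)$. Logarithms are natural unless a base is shown, and all constants in $O(\cdot)$ are absolute.

A *$b$-bit number* is a complex number whose real and imaginary parts are multiples of $2^{-b}$ of absolute value less than $2^b$. A *$b$-bit floating-point number* is such a number multiplied by $2^k$, for an integer $k$ with $|k|\le 2^b$. *Cost* means the number of bit operations.

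We may replace $b$ by a constant multiple of itself, and so we assume that $b$ exceeds any fixed constant. After a shift and a scaling we may also assume that all knots lie on the grid
$$\{(j+k\sqrt{-1})2^{-b}:\ 0\le j,k<2^b\}.$$
There are then at most $4^b$ distinct knots, and any two satisfy $\bigl|\log|s-s'|\bigr|\le b$.

### 2.2 Hierarchical matrices

Put $h=b+1$. For $\ell=0,\dots,h$, divide the unit square into half-open *boxes* of side $2^{-\ell}$. The *distance* between two boxes of the same level is the maximum norm of the difference of their integer coordinates. Boxes at distance at most 1 are *neighbors*. Two boxes of the same level form an *admissible pair* if they are not neighbors but their parents are. Such boxes are at distance at most 3, and a box has at most 27 admissible partners.

If a box has center $c$ and side $\delta$, then
$$|z-c|<\tfrac34\delta\ \text{ in the box},\qquad |z-c|\ge\tfrac32\delta\ \text{ in all its non-neighbors}. \tag{2.1}$$

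Index the rows and columns of a matrix by $m$ distinct knots. Each admissible pair defines an *admissible block*. Distinct knots never lie in neighboring boxes of level $h$, so these blocks partition the off-diagonal entries. If all admissible blocks have norm at most $\varepsilon$, then the off-diagonal part has norm at most $27h\varepsilon$, by the Schur test applied at each level.

**Definition 2.1.** An *$\mathcal H$-matrix of width $\omega$* is given by its diagonal and by a generating pair $FG^T$ for each nonempty admissible block. Here $F$ and $G$ have at most $\omega$ columns, and all stored entries are $\omega$-bit numbers.

Multiplying such a matrix exactly by a vector of $\omega$-bit numbers costs $m(b\omega)^{O(1)}$. Sums are formed by concatenating generators. The boxes do not depend on the knots, so the format survives restriction to a subset of the knots and padding with zeros. We treat rectangular matrices in this way.

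### 2.3 Construction, multiplication, and compression

**Lemma 2.2** (cf. [GR87]). *Let $p\ge b$. Consider the matrices with zero diagonal and off-diagonal entries $1/(s_i-s_j)$, $\log|s_i-s_j|$, and $\log(s_i-s_j)$, where the branch may depend on the entry. Each can be approximated within $2^{-p}$ by an $\mathcal H$-matrix of width $O(p)$ at cost $mp^{O(1)}$.*

*Proof.* In an admissible block, let the column box have center $c$ and side $\delta$, and put $q=(s_j-c)/(s_i-c)$. Then $|q|<1/2$ by (2.1), and
$$\frac1{s_i-s_j}=\frac1{s_i-c}\sum_{k\ge0}q^k,\qquad \log(s_i-s_j)=\log(s_i-c)-\sum_{k\ge1}\frac{q^k}{k}. \tag{2.2}$$
Keep $O(p)$ terms. Write $q^k$ as the product of $(\delta/(s_i-c))^k$ and $((s_j-c)/\delta)^k$, both of modulus at most 1, and round. Real parts give $\log|s_i-s_j|$. ∎

In particular, a matrix-vector product gives logarithms of all the numbers $\prod_{j\ne i}(s_i-s_j)^{k_j}$, for given integers $|k_j|\le4^b$, within $2^{-p}$ at cost $mp^{O(1)}$.

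Products of two $\mathcal H$-matrices are treated in [GH03]. We need a bound that is polynomial in the number of factors.

**Lemma 2.3.** *The product of $q$ $\mathcal H$-matrices of width $\omega$ can be computed exactly, as an $\mathcal H$-matrix of width $(qb\omega)^{O(1)}$, at cost $m(qb\omega)^{O(1)}$.*

*Proof.* Let $X^{(\ell)}$ consist of the admissible blocks of $X$ of level $\ell$. Count the diagonal entries as $1\times1$ blocks of level $h$. Define $X^{\ge\ell}$ and $X^{>\ell}$ by summing over levels. Telescoping gives
$$X_1\cdots X_q=\sum_{\ell=0}^h\sum_{j=1}^q X_1^{>\ell}\cdots X_{j-1}^{>\ell}\,X_j^{(\ell)}\,X_{j+1}^{\ge\ell}\cdots X_q^{\ge\ell}.$$

Fix $\ell$ and $j$. Each factor only links knots whose boxes of level $\ell$ are at distance at most 3. A block $FG^T$ of $X_j^{(\ell)}$ with row box $B$ therefore contributes a term $F'G'^T$, where $F'$ and $G'$ have at most $\omega$ columns and are supported within distance $3q$ of $B$. We compute them by matrix-vector products confined to that region. A knot lies in $O(q^2)$ such regions, so this takes $m(qb\omega)^{O(1)}$ arithmetic operations.

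Now fix an admissible block of level $\lambda$ with row box $A$. We claim that only $O(q^2)$ of these terms meet it. If $\ell\le\lambda$, then $B$ is within distance $3q$ of the box of level $\ell$ containing $A$. If $\ell>\lambda$, the region must span a gap of length $2^{-\lambda}$, so $2^{\ell-\lambda}\le6q+1$. Again there are $O(q^2)$ choices of $B$.

Restrict these terms to the block and concatenate them over all $\ell$ and $j$. This gives generators with $O(q^3h\omega)$ columns. The diagonal is obtained by summing the diagonals of the terms. All numbers have $(qb\omega)^{O(1)}$ bits. ∎

**Lemma 2.4.** *Let $p\ge b$ and $\|Y\|\le2^p$, and let every admissible block of $Y$ satisfy $\sigma_{\rho+1}\le2^{-p}$. Given an $\mathcal H$-matrix $X$ of width $\omega$ with $\|X-Y\|\le2^{-p}$, we can compute an $\mathcal H$-matrix of width $O(\rho+p)$ within $100h\,2^{-p}$ of $Y$, at cost $m(\omega p)^{O(1)}$.*

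*Proof.* Every admissible block $FG^T$ of $X$ satisfies $\sigma_{\rho+1}\le2\cdot2^{-p}$. Compute QR factorizations of $F$ and $G$, and truncate the SVD of the product of the small factors. These are backward stable computations [GVL13]. With precision polynomial in $\omega$ and $p$, followed by rounding to $O(p)$ bits, they give generators with at most $\rho$ columns and error at most $3\cdot2^{-p}$. Round the diagonal within $2^{-p}$. The distance to $Y$ is at most $(81h+2)2^{-p}$. ∎

We call this operation *compression*.

## 3 Orthogonal polynomials and rational functions as matrix factors

### 3.1 The computational problem

Fix distinct knots $s_0,\dots,s_{m-1}$ and nonzero weights $w_0,\dots,w_{m-1}$. Fix also *poles* $t_0,\dots,t_{m-1}\in\mathbb C\cup\{\infty\}$, which may repeat but must differ from the knots. Put
$$d_k(z)=\prod_{j<k,\ t_j\ne\infty}(z-t_j),\qquad \mathcal U_k=\Bigl\{\Bigl(\frac{w_i\,u(s_i)}{d_k(s_i)}\Bigr)_{i=0}^{m-1}:\ u\in\mathbb C[z],\ \deg u<k\Bigr\}. \tag{3.1}$$
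Then $\dim\mathcal U_k=k$ and $\{0\}=\mathcal U_0\subset\mathcal U_1\subset\dots\subset\mathcal U_m=\mathbb C^m$.

If all poles are infinite, $\mathcal U_k$ is spanned by the first $k$ columns of the weighted Vandermonde matrix (1.1). If they are finite and distinct, it is spanned by the first $k$ columns of the weighted Cauchy matrix $(w_i/(s_i-t_j))$. A matrix with $n<m$ columns is covered by appending infinite poles.

**Problem 1. Complete orthogonalization.**

INPUT: $m$ distinct $b$-bit knots, $m$ nonzero $b$-bit floating-point weights, and $m$ poles, each infinite or a $b$-bit number different from the knots.

OUTPUT: a representation of a matrix $\widetilde Q$ with $\|\widetilde Q-Q\|\le2^{-b}$, where $Q$ is unitary and its first $k$ columns span $\mathcal U_k$ for every $k$.

The matrix $Q$ is unique up to multiplication of its columns by numbers of modulus 1. Shifting the knots and poles and scaling them by a power of 2 preserves the spaces $\mathcal U_k$. In (1.1) it multiplies the diagonal entries $r_{kk}$ of $R$ by known powers of 2. We may therefore put the knots and finite poles on the grid of Section 2.1.

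### 3.2 A Cauchy–Vandermonde link

For a set $\mathcal T$ of $n$ indices, define
$$\alpha_i=w_i\prod_{j\in\mathcal T\setminus\{i\}}(s_i-s_j),\qquad C_{\mathcal T}=\Bigl(\frac{\alpha_i}{(s_i-s_j)\alpha_j}\Bigr)_{i\notin\mathcal T,\ j\in\mathcal T}. \tag{3.2}$$
By the Lagrange formula, $C_{\mathcal T}$ maps $(w_ju(s_j))_{j\in\mathcal T}$ to $(w_iu(s_i))_{i\notin\mathcal T}$ for every polynomial $u$ of degree less than $n$.

# PART II: PROJECTORS AND GRAM MATRICES OF SMALL DEFECT

## 4 Small-rank approximation of the blocks of a projector

### 4.1 The defect of a subspace

Let $P$ be the orthogonal projector onto a subspace $\mathcal U$ of a finite-dimensional coordinate space. The *defect* of $\mathcal U$ for a square matrix $Z$ is
$$\dim(\mathcal U+Z\mathcal U)-\dim\mathcal U=\operatorname{rank}\bigl((I-P)ZP\bigr).$$
A Krylov space $\operatorname{span}(v,Zv,\dots,Z^{n-1}v)$ has defect at most 1.

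**Lemma 4.1.** *Let $\mathcal U$ have defect at most $r$ for $Z$.*

*(i) Its defect is at most $r$ for $\alpha Z+\gamma I$, at most $r$ for $Z^{-1}$ if that exists, and at most $kr$ for $Z^k$.*

*(ii) If $\mathcal U'$ has defect at most $r'$ for $Z$, then $\mathcal U+\mathcal U'$ has defect at most $r+r'$.*

*(iii) If $JZ=Z'J$, then $J\mathcal U$ has defect at most $r$ for $Z'$.*

*Proof.* The hypothesis says that $Z\mathcal U\subseteq\mathcal U+\mathcal R$ for a space $\mathcal R$ of dimension at most $r$. This gives (ii), (iii), and the first claim of (i). It also gives $Z^k\mathcal U\subseteq\mathcal U+\mathcal R+\dots+Z^{k-1}\mathcal R$. Finally, $\dim(\mathcal U+Z^{-1}\mathcal U)=\dim(Z\mathcal U+\mathcal U)$. ∎

For knots on a line or a circle, $D_{\mathbf s}^H$ is a Möbius function of $D_{\mathbf s}$. The defect for $D_{\mathbf s}^H$ is then also at most $r$, and $D_{\mathbf s}P-PD_{\mathbf s}$ has rank at most $2r$. This is the matrix form of the Christoffel–Darboux formula. The next theorem replaces that formula for general knots.

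### 4.2 Decay of the singular values

**Theorem 4.2.** *Let $P$ be the orthogonal projector onto a subspace of defect at most $r\ge1$ for $Z=\operatorname{diag}(z_i)$, where the $z_i$ are arbitrary complex numbers, not necessarily distinct. For $c\in\mathbb C$, $R>0$, and $0<\theta<1$, put*
$$\mathcal E=\{i:|z_i-c|\le\theta R\},\qquad\mathcal F=\{i:|z_i-c|\ge R\}.$$
*Then for every integer $k\ge1$,*
$$\sigma_{2rk}\bigl(P(\mathcal E,\mathcal F)\bigr)\le2\,\theta^{k/40}.$$

*Proof.* We show that a certain Gram determinant grows quickly as a cutoff moves from $\mathcal E$ to $\mathcal F$.

Put $d=2rk$ and $\sigma=\sigma_d(P(\mathcal E,\mathcal F))$, and assume $\sigma>0$. Let the columns of $X$ be the $d$ leading right singular vectors of this block, extended by zeros outside $\mathcal F$. Let $a_i$ and $a_i'$ be the rows of $PX$ and $(I-P)X$. Then
$$\sum_{i\in\mathcal E}a_i^Ha_i\succeq\sigma^2I,\qquad\sum_i\bigl(a_i^Ha_i+a_i'^Ha_i'\bigr)=I,\qquad a_i'=-a_i\ \text{ for }i\notin\mathcal F. \tag{4.1}$$
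Put $\zeta_i=((z_i-c)/R)^k$, so that $|\zeta_i|\le\theta^k$ on $\mathcal E$ and $|\zeta_i|\ge1$ on $\mathcal F$. For $0<t\le1$ define
$$\phi_i(t)=\frac{t}{t+|\zeta_i|},\qquad G=G(t)=tI+\sum_{i\notin\mathcal F}\phi_i(t)\,a_i^Ha_i .$$

For a complex $\lambda$ different from all $\zeta_i$, put $f_i=\lambda/(\lambda-\zeta_i)$. By Lemma 4.1(i), the matrix
$$M=-X^H(I-P)\operatorname{diag}(f_i)PX=\sum_{i\notin\mathcal F}f_i\,a_i^Ha_i-\sum_{i\in\mathcal F}f_i\,a_i'^Ha_i$$
has rank at most $rk=d/2$. Hence $G^{-1/2}(G-M)G^{-1/2}$ acts as the identity on a subspace of dimension at least $d/2$. Its trace norm, the sum of its singular values, is thus at least $d/2$. The triangle inequality for this norm yields
$$\frac d2\le t\operatorname{tr}G^{-1}+\sum_{i\notin\mathcal F}|\phi_i-f_i|\,a_iG^{-1}a_i^H+\frac12\sum_{i\in\mathcal F}|f_i|\bigl(a_iG^{-1}a_i^H+a_i'G^{-1}a_i'^H\bigr). \tag{4.2}$$

We average (4.2) over $\lambda$ distributed uniformly in the disc $|\lambda|\le t$. The mean of $1/|\lambda-\zeta|$ is at most $2/t$ for every $\zeta$, and at most $1/(|\zeta|-t)$ for $|\zeta|>t$. Use the first bound for $|\zeta|\le3t/2$ and the second otherwise. This gives
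$$\mathbb E\,\frac1{|\lambda-\zeta|}\le\frac5{t+|\zeta|}.$$
Consequently $\mathbb E|f_i|\le5t$ for $i\in\mathcal F$. Moreover,
$$f_i-\phi_i=\frac{\lambda|\zeta_i|+t\zeta_i}{(\lambda-\zeta_i)(t+|\zeta_i|)},\qquad\text{so}\qquad\mathbb E|f_i-\phi_i|\le\frac{10\,t|\zeta_i|}{(t+|\zeta_i|)^2}=10\,t\,\frac{d\phi_i}{dt}.$$
Substitute these bounds into (4.2) and use the middle identity of (4.1):
$$\frac d2\le\frac72\,t\operatorname{tr}G^{-1}+10\,t\sum_{i\notin\mathcal F}\frac{d\phi_i}{dt}\,a_iG^{-1}a_i^H\le10\,t\operatorname{tr}\Bigl(G^{-1}\frac{dG}{dt}\Bigr).$$
The last trace is the derivative of $\log\det G(t)$. Integrating from $\theta^k$ to 1, we obtain
$$\frac{\det G(1)}{\det G(\theta^k)}\ge\theta^{-kd/20}.$$
By (4.1), $G(1)\preceq2I$. Also $G(\theta^k)\succeq\sigma^2I/2$, because $\phi_i(\theta^k)\ge1/2$ on $\mathcal E$. Therefore $4/\sigma^2\ge\theta^{-k/20}$. ∎

## 5 Gram matrices and their inversion

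### 5.1 Approximation by hierarchical matrices

**Definition 5.1.** A Hermitian matrix $N$, indexed by distinct knots $\mathbf s$, is an *$r$-Gram matrix* if there are a matrix $B$, a subspace $\mathcal W$, and a diagonal matrix $Z$ such that
$$x^HNx=\operatorname{dist}(Bx,\mathcal W)^2\quad\text{for all }x,$$
and the subspace $\mathcal U=\{(x,Bx+y):x\in\mathbb C^m,\ y\in\mathcal W\}$ has defect at most $r$ for $\operatorname{diag}(D_{\mathbf s},Z)$.

The matrix $B$ may have any finite number of rows. Our algorithms never access $B$, $\mathcal W$, or $Z$.

**Lemma 5.2.** *Let $N$ be an $r$-Gram matrix.*

*(i) So is $D^HND+\lambda I$, for every nonsingular diagonal $D$ and every $\lambda\ge0$.*

*(ii) If $2^{-\beta}I\preceq N\preceq2^\beta I$ and $p\ge\beta\ge1$, then all admissible blocks of $N$ and $N^{-1}$ satisfy $\sigma_{\rho+1}\le2^{-p}$ for some $\rho=O(rp)$.*

*Proof.* (i) The new quadratic form is the squared distance from $(\sqrt\lambda\,x,BDx)$ to $\{0\}\times\mathcal W$. The associated subspace is the image of $\mathcal U$ under the map $(x,v)\mapsto(D^{-1}x,\sqrt\lambda\,D^{-1}x,v)$. Apply Lemma 4.1(iii) with $Z'=\operatorname{diag}(D_{\mathbf s},D_{\mathbf s},Z)$.

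(ii) Project the columns of $B$ onto $\mathcal W^\perp$ and call the result $B_0$. Then $N=B_0^HB_0$, and $\mathcal U$ is the orthogonal sum of the graph of $B_0$ and $\{0\}\times\mathcal W$. The leading $m\times m$ block of the projector onto $\mathcal U$ is therefore $(I+N)^{-1}$.

By (i), this also applies to $\tau N$ for every $\tau>0$. Theorem 4.2 and (2.1) show that all admissible blocks of $(I+\tau N)^{-1}$ satisfy $\sigma_{2rk}\le2^{1-k/40}$. For $t=2^{p+2\beta+1}$ we have
$$\|N^{-1}-t(I+tN)^{-1}\|\le2^{-p-1},\qquad\|N-tI+t(I+N/t)^{-1}\|\le2^{-p-1}.$$
The admissible blocks of $tI$ vanish. It remains to take $k=\lceil40(2p+2\beta+3)\rceil$. ∎

### 5.2 Fast inversion

**Theorem 5.3.** *There is a constant $c$ with the following property. Let $N$ be an $m\times m$ $r$-Gram matrix with $2^{-\beta}I\preceq N\preceq2^\beta I$, for integers $\beta\ge b$ and $p\ge c\beta$. Given an $\mathcal H$-matrix $\widetilde N$ of width $\omega$ with $\|\widetilde N-N\|\le2^{-p}$, we can compute an $\mathcal H$-matrix of width $O(rp)$ within $2^{-p+c\beta}$ of $N^{-1}$, at cost $m(r\omega p)^{O(1)}$.*

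*Proof.* Choose dyadic shifts
$$2^{\beta+2}=\lambda_0>\lambda_1>\dots>\lambda_{J-1}=2^{-\beta-2},\qquad\lambda_J=0,$$
with $\lambda_{j-1}\le\frac54\lambda_j$ for $0<j<J$ and $J=O(\beta)$. Put $A_j=N+\lambda_jI$ and $\widetilde A_j=\widetilde N+\lambda_jI$. Then $\|I-A_0/\lambda_0\|\le1/4$, and
$$\|I-A_jA_{j-1}^{-1}\|=(\lambda_{j-1}-\lambda_j)\|A_{j-1}^{-1}\|\le\tfrac14\qquad(1\le j\le J).$$

Let $\eta=2^{2\beta+2-p}$. Starting from $X_{-1}=I/\lambda_0$, we construct $\mathcal H$-matrices $X_j$ of width $O(rp)$ with $\|X_j-A_j^{-1}\|\le100h\eta$.

Given $X_{j-1}$, the residual $E=I-\widetilde A_jX_{j-1}$ satisfies $\|E\|\le\frac14+2^{-p+O(\beta)}\le\frac12$, provided that $c$ is large. Use Lemma 2.3 to compute exactly
$$X_{j-1}(I+E+\dots+E^{p-1})=\widetilde A_j^{-1}(I-E^p).$$
Since $\|\widetilde A_j^{-1}\|\le2^{\beta+1}$ and $\|\widetilde A_j^{-1}-A_j^{-1}\|\le2^{2\beta+1-p}$, this matrix is within $\eta$ of $A_j^{-1}$. By Lemma 5.2, the admissible blocks of $A_j^{-1}$ are within $\eta$ of matrices of rank $O(rp)$. Compression gives $X_j$, and we output $X_J$. ∎

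# PART III: COMPUTATIONS WITH VANDERMONDE AND CAUCHY MATRICES AND EXTENSIONS

## 6 Selection of the interpolation knots

**Theorem 6.1.** *Suppose we are given $m$ distinct grid knots, an integer $1\le n<m$, and approximations within 1 to the numbers $\log|w_i|$, whose absolute values are at most $2^{O(b)}$. At cost $mb^{O(1)}$ we can find a set $\mathcal T$ of $n$ indices such that, in the notation of (3.2),*
$$|\alpha_i/\alpha_j|\le2^{O(b^3)}\qquad\text{for all }i\notin\mathcal T,\ j\in\mathcal T.$$
*In particular, $\|C_{\mathcal T}\|\le2^{O(b^3)}$.*

The proof occupies this section. We first compute a fractional indicator vector of $\mathcal T$ and then round it.

Changing the weights by bounded factors does not affect the claim. After enlarging $b$, we may thus assume that $v_i=\log|w_i|$ are given integers with $|v_i|\le2^b$. In this section a quantity is *negligible* if its absolute value or norm is at most $2^{-b^2+O(b)}$.

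### 6.1 The logarithmic matrix

Put $\Lambda=8(2^b+mb^2)$, $R=\exp(\Lambda)$, and $\varrho=\exp(-b^2)$. Define the real symmetric matrix $K$ by
$$K_{ij}=\Lambda-\log|s_i-s_j|\quad(i\ne j),\qquad K_{ii}=\Lambda+b^2 .$$
Then $\|K\|_\infty\le2^{O(b)}$. The radii $R$ and $\varrho$ are used only in proofs.

**Lemma 6.2.** *Let $D$ be diagonal with entries in $(0,1]$.*

*(i) The matrix $I+KD$ is nonsingular, and $W_D=(I+KD)^{-1}KD$ satisfies $\|W_D\|_\infty\le2$.*

*(ii) Given $D^{1/2}$ with negligible error, we can apply $(I+KD)^{-1}$ to a vector of norm $2^{O(b)}$, with negligible error, at cost $mb^{O(1)}$.*

*Proof.* (i) Let real vectors $y$ and $u$ satisfy $(I+KD)y=KDu$. Put $q=D(u-y)$, so that $y=Kq$. The continuous function
$$\Phi(z)=\sum_jq_j\bigl(\Lambda-\log\max\{|z-s_j|,\varrho\}\bigr)$$
satisfies $\Phi(s_i)=y_i$. It is subharmonic off those circles $|z-s_j|=\varrho$ for which $q_j>0$. Its maximum on the disc $|z|\le R$ is therefore attained on one of these circles or on $|z|=R$.

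On $|z|=R$ we have $|\Phi|=O(R^{-1}\sum_i|q_i|)$. On a small circle with $q_j>0$ we have $\Phi\le y_j+O(2^b\varrho\sum_i|q_i|)$, and $y_j<u_j$. Since $\sum_i|q_i|\le m(\|u\|_\infty+\|y\|_\infty)$, it follows that
$$\max_iy_i\le\|u\|_\infty+\tfrac13\bigl(\|u\|_\infty+\|y\|_\infty\bigr).$$
The same bound holds for $-y$, so $\|y\|_\infty\le2\|u\|_\infty$. The case $u=0$ proves nonsingularity.

(ii) Let $\Omega$ be the disc $|z|\le R$ with the open discs $|z-s_j|<\varrho$ removed. We claim that
$$\frac1{2\pi}\int_\Omega\frac{dA(z)}{\overline{(z-s_i)}\,(z-s_j)} \tag{6.1}$$
differs negligibly from $K_{ij}$, where $dA$ is the area element.

The mean of the integrand over the circle $|z-s_i|=t$ is $t^{-2}$ for $t>|s_i-s_j|$ and is 0 for $t<|s_i-s_j|$. Hence (6.1) becomes exactly $K_{ij}$ if we replace $\Omega$ by the disc $|z-s_i|\le R$ when $i\ne j$, and by the annulus $\varrho\le|z-s_i|\le R$ when $i=j$. These changes of domain alter the integral by $O(1/R+m4^b\varrho)$, which proves the claim.

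Approximate (6.1) by a sufficiently fine Riemann sum. Then $K$ differs negligibly from $N=B^HB$ for a finite matrix $B=(c_k/(z_k-s_j))_{k,j}$. The matrix $\operatorname{diag}(z_k)B-BD_{\mathbf s}$ has rank at most 1, so the graph of $B$ has defect at most 1. Thus $N$ is a 1-Gram matrix, with $\mathcal W=\{0\}$.

By Lemma 5.2(i), $I+D^{1/2}ND^{1/2}$ is a 1-Gram matrix too. Its eigenvalues lie in $[1,2^{O(b)}]$. Applying Lemma 2.2 to $K$, we approximate it with negligible error, and Theorem 5.3 inverts it with negligible error. Now use
$$(I+KD)^{-1}=I-KD^{1/2}\bigl(I+D^{1/2}KD^{1/2}\bigr)^{-1}D^{1/2}.\qquad∎$$

### 6.2 A fractional selection

Let $\psi(t)=1/(1+\exp(-t))$, applied entrywise to vectors. Note that $0<\psi'\le1/4$ and $|(\log\psi')'|\le1$. Put $f_i=v_i+\Lambda n$.

**Lemma 6.3.** *At cost $mb^{O(1)}$ we can approximate, with negligible error, a vector $x\in[0,1]^m$ satisfying $x=\psi(f-Kx)$. It obeys $|\sum_ix_i-n|<1/4$.*

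*Proof.* For each $\tau\ge1$, Brouwer's theorem on the cube $[0,1]^m$ gives a solution $y_\tau$ of
$$y_\tau=K\psi\bigl((f-y_\tau)/\tau\bigr).$$
We track $y_\tau$ as $\tau$ decreases to 1.

*Changing $\tau$.* Let $1\le\tau'\le\tau\le(1+\frac1{100b^2})\tau'$. Define
$$u_i=(\tau'/\tau-1)(f-y_\tau)_i\quad\text{if }|(f-y_\tau)_i|\le b^2\tau,\qquad u_i=0\quad\text{otherwise}.$$
Then $\|u\|_\infty\le b^2(\tau-\tau')\le\tau'/100$. In each coordinate, the vectors $(f+u-y_\tau)/\tau'$ and $(f-y_\tau)/\tau$ either agree, or have the same sign and absolute values exceeding $b^2$. Hence
$$y_\tau=K\psi\bigl((f+u-y_\tau)/\tau'\bigr)+e_0$$
with $e_0$ negligible. Subtract the equation for $y_{\tau'}$ and apply the mean value theorem. The difference $e=y_\tau-y_{\tau'}$ satisfies $e=KD(u-e)+e_0$ for some $D$ as in Lemma 6.2. Thus $e=W_Du+(I-W_D)e_0$, and
$$\|y_\tau-y_{\tau'}\|_\infty\le\tau'/25. \tag{6.2}$$

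*A Newton step.* Let $e=y-y_\tau$ satisfy $\|e\|_\infty\le\tau/10$. Put $D=\tau^{-1}\operatorname{diag}\psi'((f-y)/\tau)$ and
$$y^+=y-(I+KD)^{-1}\bigl(y-K\psi((f-y)/\tau)\bigr).$$
The vector in the last parentheses equals $e+KD(I+\Theta)e$ for a diagonal $\Theta$ with $\|\Theta\|_\infty\le\exp(1/10)-1<1/8$. Therefore
$$y^+-y_\tau=-W_D\Theta e,\qquad\|y^+-y_\tau\|_\infty\le\|e\|_\infty/4. \tag{6.3}$$
By Lemmas 2.2 and 6.2(ii), we can perform this step with negligible error at cost $mb^{O(1)}$. We keep the real part of the result and round it to $O(b^2)$ bits.

*The algorithm.* Start with $y=0$ and a power of two $\tau=2^{O(b)}$ exceeding $20\|K\|_\infty$. Then $\|y-y_\tau\|_\infty\le\tau/20$. After $\tau$ is replaced by $\tau'$, the error is at most $\tau'/10$ by (6.2). One Newton step brings it below $\tau'/20$ by (6.3). We reach $\tau=1$ in $O(b^3)$ steps, and $b^2$ further Newton steps make the error negligible. Take $x=\psi(f-y_1)$.

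*The sum of the coordinates.* The vector $g=f-Kx$ has entries
$$g_i=\Lambda\Bigl(n-\sum_jx_j\Bigr)+v_i-b^2x_i+\sum_{j\ne i}x_j\log|s_i-s_j|. \tag{6.4}$$
The terms after the first have total absolute value at most $\Lambda/8$. If $\sum_jx_j\ge n+1/4$, then every $g_i\le-\Lambda/8\le-\log m$. This gives $\sum_jx_j\le1$, a contradiction. Likewise, $\sum_jx_j\le n-1/4$ would give $\sum_jx_j\ge m-1\ge n$. ∎

### 6.3 Rounding

*Proof of Theorem 6.1.* Round the computed coordinates of $x=\psi(g)$ to the nearest multiples of $2^{-3b}$. The absolute values of the changes sum to at most $2^{-b}$. Coordinates with $g_i\le-3b$ become 0, and those with $g_i\ge3b$ become 1. Call a coordinate *fractional* if it lies strictly between 0 and 1. Only fractional coordinates will be changed from now on.

Visit the nonempty boxes level by level, from level $h$ to level 0. While the current box $B$ contains more than $8b$ fractional coordinates, choose $8b+1$ of them. Find a nonzero real vector $\delta$ supported on them such that
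$$\sum_j\delta_js_j^k=0\qquad(0\le k<4b). \tag{6.5}$$
Such a vector exists because (6.5) consists of $8b$ real homogeneous equations. Move along $\delta$ until a chosen coordinate reaches 0 or 1, and round the changed coordinates to the nearest multiples of $2^{-b^2}$.

Each step removes a fractional coordinate, so there are at most $m$ steps in all. Each costs $b^{O(1)}$ in rational arithmetic, and the total effect of the roundings is negligible.

At the end, at most $8b$ fractional coordinates remain, and the sum of all coordinates differs from $n$ by less than $1/2$. We can therefore set the remaining ones to 0 or 1 so that the sum equals $n$. Let $\mathcal T$ be the support of the resulting vector.

We next bound the change in $\sum_{j\ne i}x_j\log|s_i-s_j|$ for a fixed $i$. When a box $B$ is visited, it contains at most $32b$ fractional coordinates, because its children have been processed. The sum of the moves made at $B$ is therefore supported on at most $32b$ knots. Its entries have absolute value at most 2, and it satisfies (6.5).

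- If $B$ is not a neighbor of the box of its level containing $s_i$, then (2.2) and (6.5) bound its contribution by $O(b\,2^{-4b})$. There are at most $m(h+1)$ nonempty boxes, so these contributions total $O(1)$.
- There are at most $9(h+1)$ other boxes, and each contributes $O(b^2)$.

The first and last roundings contribute $O(b^2)$. By (6.4),
$$\log|\alpha_i|=v_i+\sum_{j\in\mathcal T\setminus\{i\}}\log|s_i-s_j|=g_i-\Lambda\Bigl(n-\sum_jx_j\Bigr)+O(b^3),$$
where $x$ is the vector of Lemma 6.3. The middle term does not depend on $i$. Since $g_i<3b$ for $i\notin\mathcal T$ and $g_j>-3b$ for $j\in\mathcal T$, the theorem follows. ∎

## 7 Recursive orthogonalization and its complexity

**Theorem 7.1.** *Problem 1 can be solved deterministically in $mb^{O(1)}$ bit operations.*

*(i) The output $\widetilde Q$ is the product of a permutation matrix, $\lceil\log_2m\rceil$ block diagonal matrices whose blocks are $\mathcal H$-matrices of width $b^{O(1)}$, and a diagonal matrix.*

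*(ii) A vector of $b$-bit numbers can be multiplied by $\widetilde Q$ or $\widetilde Q^H$ in $mb^{O(1)}$ bit operations.*

*(iii) If all poles are infinite, we can take $Q$ to be the factor in (1.1) with all $r_{kk}>0$. We can also compute all the numbers $\log r_{kk}$ within $2^{-b}$ at the same cost.*

We prove the theorem in the next four subsections.

### 7.1 Ordering the knots

Form a binary tree of integer intervals with root $[0,m)$. An interval $\mathcal I=[a,a')$ of length at least 2 has the children $\mathcal I'=[a,n)$ and $\mathcal I''=[n,a')$, where $n=a+\lfloor|\mathcal I|/2\rfloor$. The depth of the tree is $L=\lceil\log_2m\rceil\le2b$.

We renumber the knots, together with their weights, from the root downward. The poles keep their order. When we reach $\mathcal I$, the sets $\{s_i:i<a\}$ and $\{s_i:i\in\mathcal I\}$ are already fixed. Put $l_a(z)=\prod_{i<a}(z-s_i)$. Apply Theorem 6.1 to the knots of $\mathcal I$, with the weights
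$$w_i\,l_a(s_i)/d_n(s_i), \tag{7.1}$$
to select $n-a$ of them. Assign these to $\mathcal I'$ and the others to $\mathcal I''$.

Let $C_{\mathcal I}$ be the resulting matrix (3.2), and put
$$E_{\mathcal I}=\begin{pmatrix}I&0\\C_{\mathcal I}&I\end{pmatrix}.$$
The norms of $E_{\mathcal I}$ and $E_{\mathcal I}^{-1}$ are bounded by a common number $\Gamma=2^{O(b^3)}$. We use the final numbering from now on; it accounts for the permutation in Theorem 7.1.

### 7.2 An exact product formula

For $\mathcal I=[a,a')$, let $\mathcal V_{\mathcal I}$ consist of the vectors of $\mathcal U_{a'}$ whose first $a$ coordinates vanish:
$$\mathcal V_{\mathcal I}=\Bigl\{\Bigl(\frac{w_i\,l_a(s_i)\,u(s_i)}{d_{a'}(s_i)}\Bigr)_{i=0}^{m-1}:\ \deg u<|\mathcal I|\Bigr\}. \tag{7.2}$$
Restriction to the coordinates in $\mathcal I$ maps $\mathcal V_{\mathcal I}$ bijectively onto $\mathbb C^{\mathcal I}$. Let the $m\times|\mathcal I|$ matrix $B_{\mathcal I}$ represent the inverse map. A vector of $\mathcal U_a$ is determined by its first $a$ coordinates, so $\mathcal U_{a'}$ is the direct sum of $\mathcal U_a$ and $\mathcal V_{\mathcal I}$.

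Let $P_a$ be the orthogonal projector onto $\mathcal U_a$, and define
$$A_{\mathcal I}=(I-P_a)B_{\mathcal I},\qquad N_{\mathcal I}=A_{\mathcal I}^HA_{\mathcal I}.$$
The columns of $A_{\mathcal I}$ form a basis of $\mathcal U_{a'}\cap\mathcal U_a^\perp$. At the root, both matrices are the identity. At a leaf $\{k\}$, the unit vector $A_{\{k\}}N_{\{k\}}^{-1/2}$ is a valid column $k$ of $Q$. The algorithm will store only the small matrices $N_{\mathcal I}$, and never the tall matrices $A_{\mathcal I}$.

Both $\mathcal V_{\mathcal I'}$ and $\mathcal V_{\mathcal I''}$ lie in $\mathcal V_{\mathcal I}$. By (7.1) and Section 3.2, a vector of $\mathcal V_{\mathcal I'}$ with values $x$ on $\mathcal I'$ has values $C_{\mathcal I}x$ on $\mathcal I''$. A vector of $\mathcal V_{\mathcal I''}$ vanishes on $\mathcal I'$. Hence $B_{\mathcal I}E_{\mathcal I}=(B_{\mathcal I'}\mid B_{\mathcal I''})$, and
$$A_{\mathcal I}E_{\mathcal I}=\bigl(A_{\mathcal I'}\mid(I-P_a)B_{\mathcal I''}\bigr).$$
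The projector onto the range of the first block is $P_n-P_a$. Orthogonalizing the second block against the first therefore gives $A_{\mathcal I''}$. Write
$$E_{\mathcal I}^HN_{\mathcal I}E_{\mathcal I}=\begin{pmatrix}N_{11}&N_{12}\\N_{21}&N_{22}\end{pmatrix},\qquad Y_{\mathcal I}=N_{11}^{-1}N_{12},\qquad F_{\mathcal I}=E_{\mathcal I}\begin{pmatrix}I&-Y_{\mathcal I}\\0&I\end{pmatrix}. \tag{7.3}$$
We have shown that
$$A_{\mathcal I}F_{\mathcal I}=(A_{\mathcal I'}\mid A_{\mathcal I''}),\qquad N_{\mathcal I'}=N_{11},\qquad N_{\mathcal I''}=N_{22}-N_{21}Y_{\mathcal I}. \tag{7.4}$$

Let $F_j$ be block diagonal, with the blocks $F_{\mathcal I}$ for the internal vertices of depth $j$ and with ones in the remaining diagonal positions. Iterating (7.4) gives
$$Q=F_0F_1\cdots F_{L-1}\Delta,\qquad\Delta=\operatorname{diag}\bigl(N_{\{k\}}^{-1/2}\bigr)_{k=0}^{m-1}. \tag{7.5}$$

### 7.3 Structure and conditioning at every depth

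**Lemma 7.2.** *For every interval $\mathcal I$ of depth $j$, the matrix $N_{\mathcal I}$ is a 2-Gram matrix on the knots of $\mathcal I$, and $\Gamma^{-2j}I\preceq N_{\mathcal I}\preceq\Gamma^{2j}I$.*

*Proof.* We have $x^HN_{\mathcal I}x=\operatorname{dist}(B_{\mathcal I}x,\mathcal U_a)^2$. The subspace in Definition 5.1 is the sum of
$$\{(v|_{\mathcal I},v):v\in\mathcal V_{\mathcal I}\}\qquad\text{and}\qquad\{0\}\times\mathcal U_a .$$
By (7.2) and (3.1), both are Krylov spaces of the diagonal matrix $\operatorname{diag}(\operatorname{diag}(s_i)_{i\in\mathcal I},D_{\mathbf s})$. Their sum has defect at most 2 by Lemma 4.1(ii).

Congruence by $E_{\mathcal I}$ widens the range of the eigenvalues by a factor of at most $\Gamma^2$ at each end. Passing to a principal submatrix does not widen it. Neither does passing to a Schur complement, whose inverse is a principal submatrix of the inverse. The bounds now follow from (7.4) by induction. ∎

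### 7.4 Precision and cost

*Proof of Theorem 7.1.* By Lemma 7.2 there is an integer $\beta=O(b^4)$, with $\beta\ge b$, such that all the matrices $N_{\mathcal I}^{\pm1}$, $E_{\mathcal I}$, $Y_{\mathcal I}$, and $F_{\mathcal I}$ have norms at most $2^\beta$. Let $p$ be a sufficiently large constant multiple of $b\beta$.

*The weights.* At the vertex $\mathcal I=[a,a')$ we keep complex logarithms of the numbers $w_il_a(s_i)/d_a(s_i)$ for $i\in\mathcal I$. Their absolute values are at most $2^{O(b)}$. From them we need the weights (7.1), the numbers $\alpha_i$ in (3.2), and the corresponding data of the children.

All of these are obtained by adding or subtracting sums of $\log(s_i-s_j)$ and $\log(s_i-t_j)$ over $j\in\mathcal I'$. In these sums we omit $j=i$ and infinite poles, respectively. At most $2|\mathcal I|$ points are involved. By Lemma 2.2 we keep all these logarithms accurate within $2^{-2p}$, at cost $|\mathcal I|\,p^{O(1)}$ per vertex. The selection of the knots costs $|\mathcal I|\,b^{O(1)}$.

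*The matrix $C_{\mathcal I}$.* Divide all $\alpha_i$ by a common factor so that $\min_{j\in\mathcal I'}|\alpha_j|$ is within a constant factor of 1. This does not change $C_{\mathcal I}$. By Theorem 6.1, the numbers $\alpha_i$ for $i\in\mathcal I''$ and $1/\alpha_j$ for $j\in\mathcal I'$ now have moduli at most $2^{O(b^3)}$. We approximate them in fixed-point form. Lemma 2.2 then gives $C_{\mathcal I}$ within $2^{-p}$, as an $\mathcal H$-matrix of width $O(p)$.

*The recursion.* Suppose we have $N_{\mathcal I}$ within $2^{-p'}$, for some $p/2\le p'\le p$, as an $\mathcal H$-matrix of width $O(p)$. Evaluate (7.3) and the last two formulas of (7.4), using Lemma 2.3 for the products. The only inversion is that of $N_{11}=N_{\mathcal I'}$. Theorem 5.3 applies to it by Lemma 7.2.

We obtain $F_{\mathcal I}$, $N_{\mathcal I'}$, and $N_{\mathcal I''}$ within $2^{-p'+O(\beta)}$, with widths $p^{O(1)}$. By Lemmas 7.2 and 5.2(ii), we can compress the last two matrices to width $O(p)$ with an error bound of the same form. The constant in this width does not depend on the depth.

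Each level thus loses $O(\beta)$ bits of accuracy. There are at most $2b$ levels, so our choice of $p$ keeps $p'\ge p/2$ throughout. The at most $2b+1$ factors in (7.5) have norms at most $2^\beta$ and are computed within $2^{-p+O(b\beta)}$. Their product is therefore within $2^{-p+O(b\beta)}\le2^{-b}$ of $Q$.

A vertex costs $|\mathcal I|\,b^{O(1)}$, and the intervals of one level have total length at most $m$. This proves the cost bound and part (i). Applying the factors one after another proves part (ii).

*Part (iii).* Let all poles be infinite, and put $\gamma_k=w_kl_k(s_k)$. We have computed a logarithm of this number at the leaf $\{k\}$. The polynomial $l_k$ is monic of degree $k$, so
$$(I-P_k)(w_is_i^k)_i=(I-P_k)(w_il_k(s_i))_i=\gamma_kA_{\{k\}}.$$
Multiplying entry $k$ of $\Delta$ by $\gamma_k/|\gamma_k|$ gives the required $Q$, and $r_{kk}=|\gamma_k|N_{\{k\}}^{1/2}$. Since $N_{\{k\}}\ge2^{-\beta}$, the computed data determine $\log r_{kk}$ within $2^{-b}$. ∎

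## 8 Extensions and applications

### 8.1 Least squares of all degrees, Arnoldi, and GMRES

**Corollary 8.1.** *Assume the input of Problem 1, and let $f$ be a vector of $b$-bit numbers. Each of the following tasks takes $mb^{O(1)}$ bit operations.*

*(i) Approximate the vector $Q^Hf$ and all the distances $\operatorname{dist}(f,\mathcal U_k)$, for $0\le k\le m$, within $2^{-b}\|f\|$.*

*(ii) For infinite poles, let $T=Q^HD_{\mathbf s}Q$ be the Hessenberg matrix of the Arnoldi process started at $(w_i)$. Approximate $Tf$ within $2^{-b}\|f\|$, and all subdiagonal entries of $T$, in floating-point form, with relative error $2^{-b}$.*

*(iii) If all $s_i$ and $f_i$ are nonzero, approximate within $2^{-b}\|f\|$ the residual norms at all steps of GMRES for $D_{\mathbf s}x=f$, started at zero.*

*Proof.* Apply Theorem 7.1 with a constant multiple of $b$. In (i), the $k$th distance is the norm of the last $m-k$ coordinates of $Q^Hf$, so all distances follow from partial sums. In (ii), apply the three factors of $T$ in turn, and use $T_{k+1,k}=r_{k+1,k+1}/r_{kk}$. In (iii), the $k$th residual norm is $\operatorname{dist}(f,\mathcal U_k)$ for infinite poles and the weights $w_i=s_if_i$, formed before the knots are shifted. ∎

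The matrix $T$ is the normal Hessenberg matrix with positive subdiagonal, eigenvalues $s_i$, and spectral weights proportional to $|w_i|^2$. Part (ii) thus solves this inverse eigenvalue problem in product form.

### 8.2 Cauchy-like matrices

**Theorem 8.2.** *Let $m\ge n$, and let the $m\times n$ matrix $M$ be given by $D_{\mathbf s}M-MD_{\mathbf t}=FG^T$. Assume that the $m+n$ knots are distinct $b$-bit numbers, that $F$ and $G$ have $r$ columns of $b$-bit numbers, and that all $n$ singular values of $M$ lie in $[2^{-b},2^b]$. Let $M=QR$ be its thin QR factorization with positive diagonal in $R$.*

*Then we can deterministically compute product representations of $Q$, $R$, and $R^{-1}$, each within $2^{-b}$, in $m(rb)^{O(1)}$ bit operations. Multiplying any of them or its adjoint by a vector of $b$-bit numbers has the same cost.*

*Proof.* Use the tree of intervals on $[0,n)$, with no renumbering. For $\mathcal I=[a,a')$, let $B_{\mathcal I}$ consist of the columns of $M$ with indices in $\mathcal I$. Let $M_a$ consist of its first $a$ columns, and let $\mathcal U_a$ be their span. Define $A_{\mathcal I}$ and $N_{\mathcal I}$ as in Section 7.2. Then (7.3) and (7.4) hold with $E_{\mathcal I}=I$. At the root $N_{\mathcal I}=M^HM$, so all the matrices $N_{\mathcal I}$ have their eigenvalues in $[4^{-b},4^b]$.

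For $N_{\mathcal I}$, the subspace of Definition 5.1 is the range of
$$X=\begin{pmatrix}0&I\\M_a&B_{\mathcal I}\end{pmatrix}.$$
The matrix
$$\operatorname{diag}\bigl(\operatorname{diag}(t_j)_{j\in\mathcal I},D_{\mathbf s}\bigr)X-X\operatorname{diag}(t_j)_{j<a'}$$
has a zero upper block, and its lower block is a submatrix of $FG^T$. Hence the range of $X$ has defect at most $r$, and $N_{\mathcal I}$ is an $r$-Gram matrix on the knots $t_j$, $j\in\mathcal I$.

The matrix $M$ is a sum of $r$ diagonally scaled Cauchy matrices. Lemmas 2.2 and 2.3 therefore approximate $M$ and $M^HM$. Compress the latter and run the recursion of Section 7.4 with $\beta=O(b)$ and compressed widths $O(rp)$. It approximates the factors of
$$R^{-1}=F_0\cdots F_{L-1}\Delta,\qquad Q=MR^{-1},$$
where now $L=\lceil\log_2n\rceil$. Each $F_{\mathcal I}$ is inverted by changing the sign of $Y_{\mathcal I}$, which gives the factors of $R$. The error and cost estimates are those of Section 7.4, with an additional factor $r^{O(1)}$ in the cost. ∎

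# PART IV: CONCLUSIONS

## 9 Conclusions

For distinct knots and nonzero weights of polylogarithmic bit length, the complete orthonormal basis of polynomials or rational functions can be built and applied in nearly linear time, wherever the knots lie in the plane. The algorithm uses no recurrence. It rests on the fact that the Gram matrix of every range of degrees comes from a sum of two Krylov spaces, so that Theorem 4.2 applies to it.

Our results have the following limits.

- They are asymptotic. The proof of Theorem 7.1 carries $O(b^5)$ bits of accuracy, and we have optimized neither this bound nor the constant 40 in Theorem 4.2.
- For an ill-conditioned Vandermonde matrix we compute $Q$ and the diagonal of $R$, but not the monomial coefficients of the orthogonal polynomials.
- The Arnoldi and GMRES results require the matrix in diagonal form.
- The cost in Theorem 8.2 depends on the logarithm of the condition number, whereas that in Theorem 7.1 does not.

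Most of the precision is spent on the bound $2^{O(b^3)}$ of Theorem 6.1. A set $\mathcal T$ that maximizes the absolute value of the weighted Vandermonde determinant makes all entries of $C_{\mathcal T}$ at most 1 in modulus. Coming within a polynomial factor of that bound in nearly linear time would be a useful step toward a practical algorithm.
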